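\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Approximation thresholds for some explainable clustering problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how well the best clustering induced by an axis-aligned decision tree with $k$ leaves can be approximated in $\mathbb{R}^d$. For $k$-medians we prove that the ratio $(1-\epsilon)\ln k$ is NP-hard, and that the threshold for fixed-parameter algorithms is $\ln k\pm O(\ln\ln k)$. For $k$-centers the ratio $k^{1-\epsilon}\sqrt d$ is NP-hard and $o(k)\sqrt d$ is W[1]-hard, while $\epsilon k\sqrt d$ is achievable in polynomial time for every $\epsilon>0$ and all large $k$. For $k$-means we rule out fixed-parameter algorithms with ratio $o(k)$.
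\end{abstract}

\section{Introduction}

A clustering is easier to trust when membership in each cluster can be checked by a few tests on individual features. Dasgupta et al.\ \cite{DFMR} formalized this by requiring the clusters to be the leaves of an axis-aligned decision tree. Most guarantees in their framework compare the tree with an optimal unrestricted clustering. Such guarantees cannot be better than the \emph{price of explainability}, the worst-case ratio between the explainable and the unrestricted optimum.

Laber \cite{Laber} proved that the explainable $k$-means, $k$-medians and $k$-centers problems are NP-hard to approximate within some constant $1+\epsilon$. He asked whether better guarantees become possible when the benchmark is the best explainable clustering. Gupta et al.\ \cite{GPSY} raised the first two lower bounds to $(1/2-o(1))\ln k$. We remove the factor $1/2$ for $k$-medians, determine the approximability of $k$-centers in high dimension, and give lower bounds for all three problems that allow an arbitrary computable dependence of the running time on $k$.

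\subsection{Problem definition}

The input is a set $\X$ of $n$ points in $\mathbb{R}^d$ and an integer $k$ with $2\le k<n$. A \emph{cut} $(i,\theta)$ separates the points with $x_i\le\theta$ from those with $x_i>\theta$. An \emph{explainable clustering} is the partition of $\X$ given by the leaves of a binary tree of cuts with at most $k$ leaves, together with a representative in $\mathbb{R}^d$ for each leaf. If $\mu(\mathbf x)$ is the representative of the leaf of $\mathbf x$, the $k$-means, $k$-medians and $k$-centers costs are, respectively,
\[
\sum_{\mathbf x\in\X}\|\mathbf x-\mu(\mathbf x)\|_2^2,\qquad
\sum_{\mathbf x\in\X}\|\mathbf x-\mu(\mathbf x)\|_1,\qquad
\max_{\mathbf x\in\X}\|\mathbf x-\mu(\mathbf x)\|_2 .
\]
We always assume that each cut of a tree sends points of $\X$ to both children, since other cuts can be removed. Splitting a leaf need not increase the cost, so asking for exactly $k$ leaves gives the same problems.

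We write $\OPT$ for the minimum cost of an explainable clustering, and all approximation ratios refer to $\OPT$. An algorithm is \emph{fixed-parameter} if its running time is a computable function $f(k)$ times a polynomial in the input size. Our lower bounds also apply to algorithms whose guarantee holds only for sufficiently large $k$.

\subsection{Our contributions}

Section \ref{sec:hard} contains the lower bounds. For $k$-medians we show that the ratio $(1-\epsilon)\ln k$ is NP-hard. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no fixed-parameter algorithm has ratio $\ln k-7\ln\ln k$. Known tools give a randomized fixed-parameter algorithm with ratio $\ln k+O(1)$, so the latter bound is sharp up to an additive $O(\ln\ln k)$.

For $k$-centers we raise the NP-hardness factor from a constant to $k^{1-\epsilon}\sqrt d$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no fixed-parameter algorithm has ratio $k\sqrt d/\phi(k)$, for any computable, nondecreasing and unbounded $\phi$. The same instances exclude the ratio $k/\phi(k)$ for $k$-means. All reductions start from an exact problem, and none needs the PCP theorem.

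Section \ref{sec:alg} gives an algorithm for $k$-centers with ratio $O(k\sqrt d/s)$ and running time $(nd)^{O(s\log^2 s)}$, for any $2\le s\le k$. Under the Exponential Time Hypothesis (ETH), the exponent must be $\Omega(s)$. This answers Laber's question for $k$-centers in high dimension: a polynomial time algorithm can beat the price of explainability by any constant factor, but not by a factor that grows with $k$.

\subsection{Related work}

The closest work is that of Gupta et al.\ \cite{GPSY}. Besides the hardness mentioned above, they show that the price of explainability for $k$-medians lies between $(1-o(1))\ln k$ and $1+H_{k-1}$, where $H_j$ is the $j$th harmonic number. They also give an $O(k\ln\ln k)$-approximation for $k$-means. Our $k$-medians instances contain their hitting set construction, a version of which appears in Bandyapadhyay et al.\ \cite{BFG}. The latter paper proves that, under ETH, exact explainable $k$-means and $k$-medians have no $f(k)n^{o(k)}$ time algorithms.

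For $k$-centers, Laber and Murtinho \cite{LM} gave an $O(\sqrt d\,k^{1-1/d})$-approximation, and Esfandiari et al.\ \cite{EMN} showed that the price is $\Omega(k\sqrt d)$ when $d=\Omega(\log k)$. We know of no superconstant hardness factor prior to ours. From \cite{LM,EMN} we take the idea of centers that form a permutation in every coordinate, and from Gamlath et al.\ \cite{GJPS} the use of arithmetic modulo a prime to produce them.

Our addition to these constructions is a gadget that lets a tree avoid the price of explainability exactly when a given graph has a clique. Our algorithm uses the clean cuts of \cite{LM} and region growing in the style of Leighton and Rao \cite{LR}. Makarychev and Shan \cite{MS} showed earlier, for $k$-means, that spare leaves can reduce the price.

\section{Hardness of the $k$-medians, $k$-centers and $k$-means cost functions}
\label{sec:hard}

\subsection{Background}

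In \textsc{Multicolored Clique} we are given a graph $G=(V,E)$ whose vertices are partitioned into $t$ independent sets, called classes. We must decide whether $G$ has a $t$-clique.

\begin{fact}[see {\cite[Chapters 13 and 14]{Cygan}}]\label{fact:clique}
\textsc{Multicolored Clique} is NP-hard, and it is $\mathrm{W}[1]$-hard with parameter $t$. Under ETH there is $c_0>0$ such that, for every sufficiently large fixed $t$, it cannot be solved in time $O(|V|^{c_0t})$.
\end{fact}

The last statement comes from the usual reduction, which maps 3-coloring on $N$ vertices to an instance with $|V|\le t\,3^{\lceil N/t\rceil}$.

By adding universal vertices in new classes, we may assume that $t$ exceeds any given constant; in particular $t\ge4$. We number the pairs of classes by $b\in[B]$, where $B=\binom t2$, and let $E_b$ be the set of edges of pair $b$. We may assume that every $E_b$ is non-empty.

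Each of our instances has one \emph{graph coordinate} for every element of $V\cup E$. We use two kinds of $0/1$ vectors on these coordinates. For an edge $e$ and an endpoint $v$ of $e$, the \emph{guard} $\mathbf g^{v,e}$ has ones exactly at $v$ and $e$. For $b\in[B]$, the \emph{pattern} $\boldsymbol\pi^b$ has ones exactly at the edges of $E_b$.

\begin{definition}
A sequence of graph coordinates is \emph{complete} if it contains an edge of every $E_b$. An entry of the sequence is \emph{charged} if some guard is $1$ at that entry and $0$ at all earlier entries.
\end{definition}

In the reductions, the sequence will list cuts along a path of the tree, and each charged entry will use up a leaf.

\begin{lemma}\label{lem:gadget}
(i) The vertices of a $t$-clique followed by its edges form a complete sequence in which no edge is charged.
(ii) If $G$ has no $t$-clique, every complete sequence has more than $t$ charged entries.
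\end{lemma}
\begin{proof}
Part (i) holds because a guard that is $1$ at an edge is also $1$ at one of its endpoints.

For (ii), let $S\subseteq V$ and $T\subseteq E$ be the charged coordinates of a complete sequence, and suppose that $|S|+|T|\le t$. Let $e\notin T$ be an edge in the sequence and let $v$ be an endpoint of $e$. Because of $\mathbf g^{v,e}$, the vertex $v$ occurs before the first occurrence of $e$. The same guard then charges the first occurrence of $v$. Hence both endpoints of $e$ lie in $S$.

Suppose that $S$ misses $c>0$ classes. Then $T$ contains an edge for each pair involving a missed class. Thus $|T|\ge c(t-1)/2>c$ and $|S|\ge t-c$, a contradiction. So $S$ has exactly one vertex in each class and $T=\emptyset$. By completeness, $S$ is a $t$-clique.
\end{proof}

\subsection{Hardness of the $k$-medians cost function}

Let $q\ge4$ and $\lambda\ge1$ be integers, to be chosen later. Put $h=q\lambda$ and $u=(q+2)h$. We first need a small set system with no small hitting set.

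\begin{lemma}\label{lem:sets}
In time $2^{O(u)}$ one can build a family $\mathcal A$ of at most $u\exp(\lambda)$ subsets of $[u]$, each of size $h$, such that every $H\subseteq[u]$ with $|H|\le h$ is disjoint from some member of $\mathcal A$.
\end{lemma}
\begin{proof}
A uniformly random $h$-subset avoids a given such $H$ with probability at least
\[
\Big(1-\frac h{u-h}\Big)^h=\Big(1+\frac1q\Big)^{-h}\ge\exp(-\lambda).
\]
Repeatedly add the $h$-subset that avoids the most sets $H$ not yet avoided, until none is left. After $\lfloor u\exp(\lambda)\rfloor$ steps, at most $2^u\exp(1-u)<1$ sets remain.
\end{proof}

We now describe the instance. Let
\[
F=Bt|\mathcal A|,\qquad k=F+t+1,\qquad W=k+3Bth^2 .
\]
Besides the graph coordinates, there are \emph{main coordinates} $(j,i)\in[t]\times[u]$ and $W$ \emph{clone coordinates}. The \emph{main part} of a point is its restriction to the main coordinates, and its graph part is defined likewise. The set $\X$ consists of the following points, whose unspecified coordinates are $0$.
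\begin{itemize}
\item \emph{Near anchors}: the origin and, for each guard $\mathbf g$, the point with graph part $\delta\mathbf g$.
\item \emph{Far anchors}: for $b\in[B]$, $j\in[t]$ and $A\in\mathcal A$, the point $\mathbf c^{b,j,A}$ with graph part $\delta\boldsymbol\pi^b$ and value $1-b/(Bh)$ at each $(j,i)$ with $i\in A$.
\item \emph{Clones}: for each anchor and each clone coordinate, a copy of the anchor with that coordinate set to $\delta$.
\item \emph{Satellites}: the $tu$ unit vectors of the main coordinates.
\end{itemize}
Neither $n$ nor $d$ depends on $\delta$, and we set $\delta=1/(nd)$.

\begin{lemma}\label{lem:medians}
If $G$ has a $t$-clique then $\OPT\le tu+1$. Otherwise $\OPT\ge th(h-3)$.
\end{lemma}
\begin{proof}
Suppose first that $G$ has a $t$-clique. Along the path of the origin, cut at threshold $\delta/2$ on the coordinates given by Lemma \ref{lem:gadget}(i). Each of the $t$ vertex cuts removes only near anchors and their clones, and these form one leaf. The cut on the edge of $E_b$ removes exactly the far anchors with pattern $\boldsymbol\pi^b$ and their clones. Far anchors have distinct main parts, so main cuts can give each of them its own leaf. The tree has $t+F+1=k$ leaves.

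Represent the leaf of a far anchor by its main part, padded with zeros, and every other leaf by the origin. The satellites cost $tu$. The other points pay only on non-main coordinates, at most $nd\delta=1$ in total.

Now suppose that $G$ has no $t$-clique and that some explainable clustering costs less than $th(h-3)$. Its tree uses fewer than $k$ clone coordinates, so each anchor shares its leaf with at least $3Bth^2$ of its clones. Hence the main parts of an anchor and of its representative are at $\ell_1$ distance less than $1/(3B)$. The main part of a far anchor is at distance at least $1/B$ from that of any other anchor. Therefore the far anchors occupy $F$ distinct leaves, which contain no near anchor. Call these leaves far. Apart from the leaf of the origin, at most $t$ leaves are not far.

Let $P$ be the path from the root to the leaf of the origin. The thresholds on $P$ lie in $[0,1)$ for main cuts and in $[0,\delta)$ for the others. Consider the sequence of graph coordinates cut along $P$. At each charged entry a near anchor leaves $P$, and it ends in a leaf that is not far. Points that leave $P$ at different nodes end in different leaves, so at most $t$ entries are charged. By Lemma \ref{lem:gadget}(ii), there is a pair $b$ such that no edge of $E_b$ is cut on $P$.

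For this $b$, each $\mathbf c^{b,j,A}$ must leave $P$ at a main cut on some $(j,i)$ with $i\in A$. Thus, for every $j$, the set $\{i:(j,i)\text{ is cut on }P\}$ meets all members of $\mathcal A$, and so it has at least $h+1$ elements. The satellite of each such coordinate leaves $P$ at the first cut on that coordinate. This gives $t(h+1)$ satellites in distinct leaves off $P$, at least $th$ of which are far.

The main part of a far anchor has $\ell_1$ norm at least $h-1$. Each of these $th$ satellites therefore costs at least $h-2-1/(3B)>h-3$, a contradiction.
\end{proof}

\begin{thm}\label{thm:medians}
For the explainable $k$-medians problem:
\begin{itemize}
\item[(i)] for every $\epsilon\in(0,1)$, no polynomial time algorithm has ratio $(1-\epsilon)\ln k$, unless $\mathrm P=\mathrm{NP}$;
\item[(ii)] no fixed-parameter algorithm has ratio $\ln k-7\ln\ln k$, unless $\mathrm{FPT}=\mathrm W[1]$.
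\end{itemize}
\end{thm}
\begin{proof}
The gap in Lemma \ref{lem:medians} is
\begin{equation}\label{eq:gap}
\frac{th(h-3)}{tu+1}>\frac{h-3}{q+3}=\lambda-\frac{3(\lambda+1)}{q+3},
\end{equation}
and an algorithm whose ratio is below the gap decides whether $G$ has a $t$-clique. Since $k\le t^3|\mathcal A|$, we also have
\begin{equation}\label{eq:k}
\ln k\le\lambda+3\ln t+\ln u .
\end{equation}

For (i), take $q=\lceil10/\epsilon\rceil$ and $\lambda=\lceil q\ln t\rceil$. Then $u=O(\log t)$, so the instance is built in polynomial time. For large $t$, (\ref{eq:k}) gives $\ln k\le(1+4/q)\lambda$. By (\ref{eq:gap}), the gap exceeds
\[
(1-6/q)\lambda\ge(1-10/q)\ln k\ge(1-\epsilon)\ln k .
\]

For (ii), take $q=\lambda=t\ge55$. Now $k$ depends only on $t$, and the construction takes time $2^{O(t^3)}|V|^{O(1)}$. The gap exceeds $t-3$, while $7\le\ln k\le t+6\ln t+1$. The function $y-7\ln y$ is increasing for $y\ge7$, so
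\[
\ln k-7\ln\ln k\le t+6\ln t+1-7\ln t<t-3. \qedhere
\]
\end{proof}

To see that (ii) is nearly sharp, we combine two known results.

\begin{fact}[{\cite[Theorem 1]{GPSY}}]\label{fact:rt}
Given any unrestricted $k$-medians clustering, a randomized polynomial time algorithm returns an explainable one whose expected cost is at most $1+H_{k-1}$ times as large.
\end{fact}

\begin{fact}[\cite{ABS}]\label{fact:abs}
Suppose that a distance has the following property: for all $\gamma,\eta>0$ there is an $r$ such that, for every finite set, the optimal $1$-median of $r$ independent uniform samples is a $(1+\gamma)$-approximate $1$-median with probability at least $1-\eta$. Then a $(1+\epsilon)$-approximate unrestricted $k$-medians clustering can be found with constant probability in $f(k,\epsilon)n^{O(1)}$ operations, counting a distance or the $1$-median of a sample as one operation.
\end{fact}

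\begin{prop}\label{prop:fpt}
Explainable $k$-medians has a randomized fixed-parameter algorithm that attains ratio $\ln k+O(1)$ with constant probability.
\end{prop}
\begin{proof}
We check the hypothesis of Fact \ref{fact:abs} for $\ell_1$, with $r$ independent of $d$. The average distance from a set to $\mu$ is the integral, over all cuts, of the fraction of the set that the cut separates from $\mu$. Let $p\le1/2$ be the fraction on the smaller side of a cut and let $z=1-2p$. The coordinatewise median pays $p$ on this cut. For odd $r\ge3$, the sample median falls on the smaller side with probability at most $(4p(1-p))^{r/2}=(1-z^2)^{r/2}$, by the Chernoff bound. Its expected excess on this cut is at most
\[
z(1-z^2)^{r/2}\le4pz\exp(-z^2(r-2)/2)\le4p/\sqrt{r-2}.
\]
Integrating and applying Markov's inequality to the excess gives the hypothesis.

Use Fact \ref{fact:abs} with $\epsilon=1/k$, and then keep the best of $O(k)$ runs of the algorithm of Fact \ref{fact:rt}. By Markov's inequality, with constant probability the ratio is at most $(1+1/k)^2(1+H_{k-1})=\ln k+O(1)$.
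\end{proof}

\subsection{Hardness of the $k$-centers cost function}
\label{sec:centers}

Let $K\ge t^3$ be a prime, and put $R=t+1$ and $m=(K-1)(|V|+|E|+1)$. The instance has the graph coordinates, one \emph{key coordinate}, and $m$ main coordinates, so $d\le2m$. Each $a\in[K-1]$ labels $|V|+|E|+1$ of the main coordinates.

For $\alpha\in\{0,\dots,K-1\}$ and $\beta\in\{0,1\}$, the \emph{site} $\mathbf p^{\alpha,\beta}\in\mathbb R^m$ has value $(\alpha a+\beta a^2)\bmod K$ on the coordinates labeled $a$.

\begin{lemma}\label{lem:sites}
Any two of the $2K$ sites are at Euclidean distance at least $\sigma=K\sqrt m/15$.
\end{lemma}
\begin{proof}
The difference of their polynomials has degree $1$ or $2$, so it takes each residue at most twice. Hence at most $2(K/5+1)\le(K-1)/2$ labels give values that differ by at most $K/10$. The distance is thus at least $(K/10)\sqrt{m/2}\ge\sigma$.
\end{proof}

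The set $\X$ is a union of \emph{bundles}, each attached to a different site.
\begin{itemize}
\item For each $\alpha$ there is a \emph{core bundle}. Its \emph{hub} $\mathbf x^\alpha$ has main part $\mathbf p^{\alpha,0}$, key $\alpha/K$ and graph part $\mathbf 0$. Its \emph{satellites} are all points obtained from the hub by changing one main coordinate by $\pm R$ and truncating the result to $[0,K-1]$. Core bundle $0$ also contains, for each guard $\mathbf g$, a copy of $\mathbf x^0$ with graph part $\mathbf g$, called a guard point.
\item For each $b\in[B]$ there are $t+1$ \emph{blockers}. A blocker is a bundle of two points, with keys $0$ and $1$. Both have graph part $\boldsymbol\pi^b$, and their common main part is a site $\mathbf p^{\alpha,1}$ reserved for this blocker.
\end{itemize}
We set $k=K+B(t+1)+t$, which is the number of bundles plus $t$. Since $B(t+1)+t\le t^3\le K$, there are enough sites and $k\le2K$.

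The key coordinate separates the core bundles perfectly, but it can be used only after the blockers have been removed.

\begin{lemma}\label{lem:centers}
If $G$ has a $t$-clique, some explainable clustering puts every point within Euclidean distance $R$ of its representative. Otherwise, every explainable clustering has a cluster with two points at distance at least $\sigma/2$.
\end{lemma}
\begin{proof}
Given a $t$-clique, cut at threshold $1/2$ on the coordinates of Lemma \ref{lem:gadget}(i), always continuing on the zero side. Each vertex cut creates one leaf of guard points, which we represent by $\mathbf x^0$. The cut on the edge of $E_b$ removes exactly the $t+1$ blockers of $b$. We separate them by main cuts and represent each by its midpoint. Finally, key cuts separate what remains of the $K$ core bundles, and we represent these by their hubs. There are $k$ leaves, and every distance to a representative is at most $\max\{R,\sqrt2\}=R$.

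Now let $G$ have no $t$-clique. As $m\ge225$, we have $\sigma\ge K\ge4R$. Points of different bundles are therefore at distance at least $\sigma-2R\ge\sigma/2$. Suppose, for a contradiction, that every leaf lies within one bundle. The \emph{excess} of a bundle is its number of leaves minus one, and the excesses sum to at most $t$.

Starting at the root, follow the zero side of graph cuts until reaching a node $\nu$ that has no graph cut. All hubs and satellites reach $\nu$, so $\nu$ is not a leaf. At each charged entry of the sequence of cuts followed, a guard point leaves the path and contributes one to the excess of core bundle $0$. So at most $t$ entries are charged. By Lemma \ref{lem:gadget}(ii) the sequence misses some $E_b$, and all $t+1$ blockers of $b$ reach $\nu$. Let $\theta$ be the threshold at $\nu$.

\medskip
Case 1) The cut at $\nu$ is on the key coordinate. Then $0\le\theta<1$, and the cut splits these $t+1$ blockers.

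\medskip
Case 2) The cut at $\nu$ is on a main coordinate. Then $0\le\theta<K-1$, and the hubs take each of the values $0,\dots,K-1$ on this coordinate. A hub whose value lies in $(\lfloor\theta\rfloor-R,\lfloor\theta\rfloor+R]$ is separated from one of its satellites. Since $K\ge2R$, there are at least $R=t+1$ such hubs.

\medskip
In both cases $t+1$ bundles have positive excess, a contradiction.
\end{proof}

\begin{thm}\label{thm:centers}
For the explainable $k$-centers problem:
\begin{itemize}
\item[(i)] for every $\epsilon\in(0,1)$, no polynomial time algorithm has ratio $k^{1-\epsilon}\sqrt d$, unless $\mathrm P=\mathrm{NP}$;
\item[(ii)] for every computable, nondecreasing and unbounded $\phi$, no fixed-parameter algorithm has ratio $k\sqrt d/\phi(k)$, unless $\mathrm{FPT}=\mathrm W[1]$;
\item[(iii)] under ETH there is $c>0$ such that, for every sufficiently large constant $s$, no $f(k)(nd)^{cs}$ time algorithm has ratio $k\sqrt d/s$.
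\end{itemize}
\end{thm}
\begin{proof}
By Lemma \ref{lem:centers}, $\OPT\le R$ if $G$ has a $t$-clique and $\OPT\ge\sigma/4$ otherwise. Since $K\ge k/2$, $m\ge d/2$ and $R\le5t/4$, the gap is
\[
\frac{K\sqrt m}{60R}>\frac{k\sqrt d}{250\,t}.
\]
The instance is built in time polynomial in $K$ and $|V|$.

For (i), let $K$ be the least prime above $\max\{t^3,(250t)^{\lceil1/\epsilon\rceil}\}$. It is polynomial in $t$, and $k^\epsilon\ge250t$.

For (ii), let $K$ be the least prime above $t^3$ with $\phi(K)\ge250t$. Then $k$ is a computable function of $t$, and $\phi(k)\ge250t$.

For (iii), let $t=\lfloor s/250\rfloor$ and fix any prime $K\ge t^3$. Then $k$ is a constant and $nd=O(|V|^4)$. The algorithm would find out whether $G$ has a $t$-clique in time $O(|V|^{4cs})$. For large $s$ we have $s\le500t$, so $c=c_0/2000$ contradicts Fact \ref{fact:clique}.
\end{proof}

\subsection{Hardness of the $k$-means cost function}

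Unrestricted $k$-means has a fixed-parameter approximation scheme (see, e.g., \cite{ABS}). The instances just built show that the explainable version behaves very differently.

\begin{thm}\label{thm:means}
For every computable, nondecreasing and unbounded $\phi$, no fixed-parameter algorithm for explainable $k$-means has ratio $k/\phi(k)$, unless $\mathrm{FPT}=\mathrm W[1]$.
\end{thm}
\begin{proof}
The instance of Section \ref{sec:centers} has $n\le K(2m+1)+2|E|+2K\le3Km$ points. By Lemma \ref{lem:centers}, $\OPT\le3KmR^2$ if $G$ has a $t$-clique, and $\OPT\ge\frac12(\sigma/2)^2=K^2m/1800$ otherwise. The gap is at least $k/(10800R^2)$. It remains to take the least prime $K\ge t^3$ with $\phi(K)>10800(t+1)^2$.
\end{proof}

\section{An approximation algorithm for the $k$-centers cost function}
\label{sec:alg}

We present \texttt{SplitOrSearch}, an algorithm that nearly matches Theorem \ref{thm:centers}. It rests on a dichotomy. If $\X$ can be covered by noticeably fewer than $k$ small sets, the spare leaves pay for cutting through some of them. Otherwise, a good tree can be found by guessing only a few cuts.

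In this section distances and diameters are measured in $\ell_\infty$, unless stated otherwise. Fix an integer $s$ with $2\le s\le k$, and put
\[
\tau=\lceil s\log_2^2s\rceil,\qquad M=\lceil k/s\rceil .
\]
A \emph{$D$-tree} is a tree in which every cluster has diameter at most $D$. We call $D$ \emph{feasible} if $\X$ has a $D$-tree with at most $k$ leaves. For $Y\subseteq\X$, let $c_D(Y)$ be the number of components of the graph on $Y$ that joins points at distance at most $D$. Algorithm \ref{alg} calls the procedures of the next two lemmas.

\begin{algorithm}[H]
\caption{\texttt{SplitOrSearch}($\X$, $k$, $s$)}\label{alg}
\begin{algorithmic}
\FOR{each distance $D$ between two distinct points of $\X$}
\STATE $N\gets$ a maximal subset of $\X$ with pairwise distances above $5D$
\IF{$|N|\le k-\tau$}
\STATE Partition $\X$ according to the nearest point of $N$
\STATE Apply Lemma \ref{lem:split} with $w=10D$
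\ELSIF{$c_D(\X)>k-2\tau$}
\STATE Run the search of Lemma \ref{lem:search}
\ENDIF
\ENDFOR
\STATE In each tree found, represent every cluster by the center of its bounding box
\STATE Return the tree of least cost
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:split}
Given a partition of $\X$ into at most $k-\tau$ parts of diameter at most $w$, where $w>0$, one can build a $4Mw$-tree with at most $k$ leaves in polynomial time.
\end{lemma}
\begin{proof}
Let $\gamma=(\log_2s)/M$ and $\Phi(p)=p\cdot\max\{1,p/M\}^\gamma$. Since $\Phi(p)/p$ is nondecreasing, $\Phi$ is superadditive. We show, by induction on $|Y|$, how to build a $4Mw$-tree with at most $\Phi(p)$ leaves for any non-empty $Y\subseteq\X$ that meets $p$ parts. This suffices, because
\[
\Phi(k-\tau)\le(k-\tau)s^\gamma\le k\exp(-\tau/k)\,2^{\tau/k}\le k .
\]

If $Y$ has diameter at most $4Mw$, we use one leaf. Otherwise, take a coordinate on which the range of $Y$ exceeds $4Mw$, and let $\theta_0$ be its minimum on $Y$. For $0\le j\le4M$, the cut at $\theta_j=\theta_0+jw$ has points of $Y$ on both sides. Among the $p$ parts, restricted to $Y$, let $\ell_j$ lie entirely to the left of this cut, let $r_j$ lie entirely to its right, and let $x_j$ be split. If some $x_j=0$, we use that cut and conclude by superadditivity.

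Assume then that all $x_j\ge1$. Since the parts have diameter at most $w$,
\[
\ell_{j+1}\ge\ell_j+x_j\qquad\text{and}\qquad r_{j-1}\ge r_j+x_j .
\]
One of $\ell_{2M}$ and $r_{2M}$ is at most $p/2$. We treat the first case; the second follows by replacing $\ell_j$ with $r_{4M-j}$. We have $M\le\ell_M\le\ell_{2M}\le p/2$, so $\ell_{2M}/\ell_M\le k/M\le s$. Hence some $j$ with $M\le j<2M$ satisfies
\[
\ell_j+x_j\le\ell_{j+1}\le s^{1/M}\ell_j=2^\gamma\ell_j .
\]
We cut at $\theta_j$. The two sides meet $\ell_j+x_j\le p/2$ and $p-\ell_j$ parts. As $p/2\ge M$, the number of leaves is at most
\[
\Phi(\ell_j+x_j)+\Phi(p-\ell_j)\le2^\gamma\ell_j\Big(\frac p{2M}\Big)^\gamma+(p-\ell_j)\Big(\frac pM\Big)^\gamma=\Phi(p).
\]
Fewer than $k$ cuts are made, and each is found in polynomial time.
\end{proof}

\begin{lemma}\label{lem:search}
If $c_D(\X)>k-2\tau$, then in time $(nd)^{2\tau+O(1)}$ one can find a $D$-tree with at most $k$ leaves or decide that $D$ is not feasible.
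\end{lemma}
\begin{proof}
Call a cut of $Y$ \emph{clean} if both sides are non-empty and it separates no two points at distance at most $D$. The search starts with a single leaf. While some leaf $Y$ has diameter above $D$, it applies a clean cut to $Y$ if there is one. Otherwise it branches over the at most $nd$ ways of cutting $Y$.

Let $Z$ be the sum of $c_D(Y)$ over the current leaves. A branch is abandoned as soon as $Z>k$. A clean cut preserves $Z$. Any other cut splits a component, so it increases $Z$. Thus each branch has at most $2\tau$ branching steps, which gives the running time. A tree that is output has at most $Z\le k$ leaves.

For correctness, let $L(Y)$ be the least number of leaves in a $D$-tree for $Y$. Each cluster of such a tree lies within one component, so $c_D(Y)\le L(Y)$. Suppose a clean cut divides $Y$ into $Y_1$ and $Y_2$. No cluster of an optimal $D$-tree for $Y$ meets both sides. Restricting this tree to each side and deleting empty leaves gives $L(Y_1)+L(Y_2)\le L(Y)$. The same inequality holds for the root cut of an optimal $D$-tree for $Y$.

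Consider the branch that picks such a root cut at every branching step. On it, $Z\le\sum_YL(Y)\le L(\X)$ at all times. If $D$ is feasible, this branch is never abandoned.
\end{proof}

The next lemma shows that one of the two procedures applies to every feasible $D$.

\begin{lemma}\label{lem:net}
If $D$ is feasible and the points of $N\subseteq\X$ have pairwise distances above $5D$, then $c_D(\X)\ge2|N|-k$.
\end{lemma}
\begin{proof}
Let $N'$ consist of the points of $N$ whose component contains another point of $N$. For $\mathbf z\in N'$, follow a path to such a point, and let $\mathbf z'$ be its first vertex at distance more than $D$ from $\mathbf z$. This distance is at most $2D$. The points of $N$ and the points $\mathbf z'$ therefore have pairwise distances above $D$. They lie in different leaves of any $D$-tree, so $|N|+|N'|\le k$. It follows that $c_D(\X)\ge|N|-|N'|\ge2|N|-k$.
\end{proof}

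\begin{thm}\label{thm:alg}
For every integer $s$ with $2\le s\le k$, \texttt{SplitOrSearch} runs in time $(nd)^{O(s\log^2s)}$ and returns an explainable clustering whose $k$-centers cost is at most $(80k\sqrt d/s)\,\OPT$.
\end{thm}
\begin{proof}
There are fewer than $n^2$ iterations, so the running time follows from Lemmas \ref{lem:split} and \ref{lem:search}.

Let $D$ be the least feasible value. Since $n>k$, it is the distance between two distinct points of $\X$. The clusters of an optimal solution have diameter at most $2\,\OPT$, so $D\le2\,\OPT$. Consider the iteration for this $D$.

If $|N|\le k-\tau$, the maximality of $N$ ensures that every part has diameter at most $10D$, and Lemma \ref{lem:split} gives a $40MD$-tree. Otherwise $c_D(\X)>k-2\tau$ by Lemma \ref{lem:net}, and Lemma \ref{lem:search} gives a $D$-tree. In both cases there are at most $k$ leaves. Since $M\le2k/s$, the Euclidean distance from any point to the center of its bounding box is at most
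\[
\frac{\sqrt d}2\cdot40MD\le\frac{80k\sqrt d}s\,\OPT. \qedhere
\]
\end{proof}

\section{Conclusions}

In the worst case, comparing against the best explainable clustering gains little over comparing against the unrestricted optimum. For $k$-medians, efficient algorithms cannot improve even the leading constant of the price of explainability. For $k$-centers in high dimension they can gain any constant factor $s$, at the expense of an exponent nearly linear in $s$, and they cannot gain a factor that grows with $k$.

Two gaps remain. The algorithm of Proposition \ref{prop:fpt} is fixed-parameter. In polynomial time, the same approach loses the constant factor needed to approximate unrestricted $k$-medians, and we do not know whether the ratio $(1+o(1))\ln k$ is attainable. For $k$-centers, the exponents in Theorems \ref{thm:centers}(iii) and \ref{thm:alg} differ by a factor $O(\log^2s)$.

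\end{document}
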